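# Counting the Centers of the ILR Depth for Inhomogeneous Markov Interval Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Isometric Log-Ratio (ILR) depth ranks the realizations of a temporal point process around a center. This center is unique for Poisson processes, but need not be unique under history dependence. We determine how far uniqueness extends, and how badly it can fail, for inhomogeneous Markov interval processes. Their conditional intensity is a modulation function of time multiplied by a recovery function of the time since the last event, and we take both factors to be continuous with isolated zeros. A recovery function gives a unique center for every modulation, cardinality and time window if and only if it is nondecreasing. For any other recovery function, a suitable smooth periodic modulation gives at least $2^k$ centers with $k\ge2$ events, on windows of length proportional to $k+1$. These centers lie in different components of a depth region whose level does not depend on $k$. Under boundedness, Lipschitz and mean-rate conditions, the number of such separated centers on $[0,T]$ is at most $(CT/k)^k$ when $T/k$ is large. At all fixed levels in $[0.78,1)$, this bound is attained, up to the value of $C$, by the sinusoidal model that Zhou, Ma and Wu used to illustrate the depth. For that model, with $k$ fixed and $T\to\infty$, we find the exact asymptotic number of centers and show that, after division by $T$, they become uniformly distributed in a $k$-dimensional polytope.

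## 1 Introduction

In this paper, we ask when a depth for temporal point processes has a single deepest realization. A depth orders data from typical to outlying, and its maximizer is reported as the template of the sample. If there are many maximizers with shallow regions between them, the ordering is no longer center-outward and the template is not well defined.

Statistical depth goes back to Tukey (1975), and Zuo and Serfling (2000) placed maximality at a center and monotonicity along rays among its defining properties. For point processes, Liu and Wu (2017) combined a weight for the number of events with a Mahalanobis depth for their times. Qi et al. (2021) replaced the second factor by a Dirichlet depth of the inter-event times (IETs). Zhou et al. (2022) derived the ILR depth from the density of the log-ratio coordinates of the IETs, and Zhou and Wu (2023) defined the median spike train as its maximizer. The last three works treat general processes by time rescaling (Brown et al., 2002).

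The theory of the rescaled depth has an important gap. Zhou et al. (2022) verify the standard depth properties for Poisson processes. For history-dependent processes, they recall the observation of Qi et al. (2021) that the center may not be unique. They then apply the depth to inhomogeneous Markov interval (IMI) processes (Kass and Ventura, 2001), which are also the working model of Zhou and Wu (2023). To our knowledge, it has not been determined which of these processes keep a unique center, or how many centers the others can have.

Our approach starts from the fact that a center is a realization whose rescaled IETs are all equal. It is therefore a spike sequence of a deterministic integrate-and-fire neuron, with an unknown threshold and with both ends fixed. It is well known that such neurons behave regularly when their firing map is monotone (Keener et al., 1981; Marzantowicz and Signerska, 2013), and that modified models can fire chaotically (Chacron et al., 2004). We borrow two ideas from dynamics: producing orbits from chains of covering intervals (see Zgliczyński and Gidea, 2004), and continuing solutions from a decoupled limit (Aubry and Abramovici, 1990).

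We obtain the following results.

1. The depth properties extend from Poisson processes to IMI processes with nondecreasing recovery function, and to linear Hawkes processes with positive baseline and nonnegative kernel.
2. The condition on the recovery function cannot be weakened. Any decrease, however small, gives exponentially many separated centers under a suitable modulation.
3. For Hölder exponents $\beta_1,\beta_2\in(0,1)$, uniqueness survives all small perturbations of the two factors of a homogeneous Poisson intensity exactly when $\beta_1+\beta_2>1$.
4. For regular IMI models, a fixed level and large $T/k$, there are at most $(CT/k)^k$ separated centers. On long windows and at levels in $[0.78,1)$, the IMI example of Zhou et al. (2022) attains this order. For fixed $k$, we also compute the leading constant in its number of centers.

Section 2 reviews the depth and settles the uniqueness question. Section 3 counts centers on long windows, Section 4 draws the consequences for the median spike train, and Section 5 lists what remains open. The longer proofs are collected in the appendices.

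## 2 Depth Centers

### 2.1 Depth definition and its centers

Fix a window $[0,T]$ and a cardinality $k\ge1$. Let $\mathbb S_k=\{\boldsymbol s:0\le s_1\le\dots\le s_k\le T\}$, with $s_0=0$ and $s_{k+1}=T$. For a conditional intensity $\lambda(t|H_t)$, the IETs and the rescaled IETs are
$$u_i=s_i-s_{i-1},\qquad x_i=\int_{s_{i-1}}^{s_i}\lambda(t|H_t)\,dt,\qquad i=1,\dots,k+1.$$
In every model below, $x_i$ is continuous in $\boldsymbol s$ and vanishes exactly when $u_i=0$. The normalized rescaling map $\Phi(\boldsymbol s)=\boldsymbol x/\sum_i x_i$ takes values in the probability simplex $\Delta_k\subset\mathbb R^{k+1}$.

**Definition 1** (Zhou et al., 2022). With $\bar x=\sum_i x_i/(k+1)$, the conditional ILR depth is
$$D(\boldsymbol s)=\frac1{1+\rho(\boldsymbol x)},\qquad \rho(\boldsymbol x)=-\sum_{i=1}^{k+1}\log\frac{x_i}{\bar x},$$
and $D=0$ on the boundary of $\mathbb S_k$.

The four properties required there are:

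- **P1.** $D$ is continuous and vanishes on the boundary.
- **P2.** $D$ has a unique maximizer.
- **P3.** $D$ is nonincreasing along rays from the maximizer.
- **P4.** $D$ is invariant under shifts and scalings of time.

P1 and P4 hold for all our models. As in the Poisson case, we read P3 in the ILR coordinates of $\Phi(\boldsymbol s)$. These are orthonormal coordinates of the centered vector of logarithms of $\Phi(\boldsymbol s)$.

**Definition 2.** A *center* is a realization with $D(\boldsymbol s)=1$, or equivalently with $x_1=\dots=x_{k+1}$. The set of centers is denoted by $\mathcal C_k(T)$. For $0<\alpha<1$, the *number of separated centers* $N_k(T,\alpha)$ is the number of connected components of the depth region $\{D\ge\alpha\}$ that contain a center.

**Remark 2.1.** P3 makes every depth region star-shaped, and hence connected. If $N_k(T,\alpha)\ge2$, then P3 cannot be restored by selecting one of the centers or by any homeomorphic change of coordinates.

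**Remark 2.2.** The rescaled Dirichlet depth of Qi et al. (2021) equals $e^{-\rho/(k+1)}$, so it has the same centers and the same family of regions. The rescaled simplified ILR depth (Zhou and Wu, 2023) also has the same centers.

We will need two elementary bounds. For $q\ge1$, define the decreasing function
$$\bar\alpha(q)=\Big(1+\log\frac{(1+q)^2}{4q}\Big)^{-1}.$$

**Proposition 2.1.** *Let all $x_i$ be positive.*

*(i) If $x_i/x_j\ge q$ for some $i\ne j$, then $D\le\bar\alpha(q)$.*

*(ii) If $|x_i/c-1|\le1/2$ for some $c>0$ and all $i$, then $\rho(\boldsymbol x)\le\sum_i(x_i/c-1)^2$.*

*Proof.* Let $\psi(y)=y-1-\log y\ge0$. Differentiating in $c$ shows that $\rho(\boldsymbol x)=\min_{c>0}\sum_i\psi(x_i/c)$. Keeping only two terms gives $\rho\ge\log\{(x_i+x_j)^2/(4x_ix_j)\}$, which proves (i). Part (ii) follows from $\psi(y)\le(y-1)^2$ for $y\ge1/2$. ∎

### 2.2 Processes with a unique center

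Call a function on $[0,\infty)$ *admissible* if it is continuous, nonnegative, and has only isolated zeros. An IMI process has conditional intensity
$$\lambda(t|H_t)=g(t)\,h(t-s_*(t)),$$
where $s_*(t)$ is the last event before $t$, or $0$ if there is none. The *modulation* $g$ and the *recovery function* $h$ are always assumed admissible. Then
$$x_i=A(s_{i-1},s_i),\qquad A(s,t)=\int_s^t g(v)h(v-s)\,dv, \tag{2.1}$$
and $A$ is strictly increasing in $t$. The next result is proved in Appendix A.

**Proposition 2.2.** *For every IMI process, $\Phi$ is onto, so a center exists. In each of the following cases, $\Phi:\mathbb S_k\to\Delta_k$ is a homeomorphism for every $k$, and P1–P4 hold:*

*(a) the process is IMI and $A(s,t)$ is nonincreasing in $s$ on $0\le s\le t\le T$;*

*(b) the process is a linear Hawkes process, $\lambda(t|H_t)=\mu(t)+\sum_{j\ge1:\,s_j<t}\varphi(t-s_j)$, with $\mu>0$ continuous and $\varphi\ge0$ integrable.*

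Condition (a) holds if $h$ is nondecreasing, by Eqn. (2.1). It also holds if $g$ is nonincreasing, because $A(s,t)=\int_0^{t-s}g(s+v)h(v)\,dv$.

### 2.3 Processes with many centers

#### 2.3.1 The exact condition on the recovery function

We locate centers with the Poincaré–Miranda theorem (see Kulpa, 1997). It states that continuous functions $f_1,\dots,f_k$ on a box in $\mathbb R^k$ have a common zero if each $f_i$ is positive on one face orthogonal to the $i$th axis and negative on the opposite face.

**Lemma 2.1.** *Let $Q=J_1\times\dots\times J_k$ be a closed box in the interior of $\mathbb S_k$. Suppose that, for each $i$, we have $x_{i+1}>x_1$ on the face where $s_i$ is one endpoint of $J_i$, and $x_{i+1}<x_1$ on the opposite face. Then the interior of $Q$ contains a center.*

*Proof.* Apply the theorem to $f_i=x_{i+1}-x_1$. The inequalities are strict, so the common zero is not on a face. ∎

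If in addition $D<\alpha$ on the boundary of $Q$, then the component of $\{D\ge\alpha\}$ containing this center stays in the interior of $Q$. Constructing many such boxes gives our first main result.

**Theorem 2.1.** *Let $h$ be admissible.*

*(i) If $h$ is nondecreasing, then P1–P4 hold for every admissible $g$, every $T$ and every $k$.*

*(ii) Otherwise, there are a positive trigonometric polynomial $g$, a length $L>0$ and a level $\alpha\in(0,1)$ such that*
$$N_k\big((k+1)L,\alpha\big)\ge2^k\qquad\text{for all }k\ge2.$$
*If $h(0)>0$, then for any prescribed $M$ they can be chosen so that the bound is $M^k$.*

*(iii) The bounds in (ii) persist for all admissible pairs sufficiently close to $(g,h)$ in the supremum norm, with a tolerance independent of $k$.*

Part (i) follows from Proposition 2.2, and the other parts are proved in Appendix B.

**Remark 2.3.** A nondecreasing $h$ models pure refractoriness, while a decrease models a burst or rebound after an event. Thus self-excitation can destroy uniqueness when it multiplies the modulation. By Proposition 2.2(b), it cannot do so when it is added to the baseline as in a linear Hawkes process.

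#### 2.3.2 Illustration

The IMI example of Zhou et al. (2022) is
$$g(t)=1+\sin t,\qquad h(\tau)=1+\sin(\tau-\pi/2)=1-\cos\tau. \tag{2.2}$$
Direct integration gives
$$A(s,t)=(t-s)\big(1-\tfrac12\sin s\big)+E(s,t), \tag{2.3}$$
where
$$E(s,t)=\tfrac34\cos s-\cos t-\sin(t-s)+\tfrac14\cos(2t-s),\qquad |E|\le3.$$

Take $k=1$ and $T=10\pi$. The centers are the zeros of $F(s)=A(0,s)-A(s,T)$. We have $F(0)<0<F(T)$, while
$$F(9\pi/2)=\frac{7\pi-2}4>0,\qquad F(11\pi/2)=\frac{14-5\pi}4<0.$$
Hence there are at least three centers. Eqn. (2.3) shows the mechanism: moving an event by half a period can change the rescaled length of a long following interval by a factor close to $3$.

### 2.4 Small perturbations of the homogeneous Poisson process

It is natural to hope that uniqueness holds near the homogeneous case $g=h=1$ without any monotonicity. The answer depends on the norm. On $[0,1]$, let $[f]_\beta$ be the $\beta$-Hölder seminorm, and let $\|f\|_\beta=\sup|f|+[f]_\beta$.

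**Proposition 2.3.** *Let $T=1$ and $\beta_1,\beta_2\in(0,1)$.*

*(i) If $\beta_1+\beta_2>1$, there is $\delta>0$ such that P1–P4 hold for all $k$ whenever $\|g-1\|_{\beta_1}\le\delta$ and $\|h-1\|_{\beta_2}\le\delta$.*

*(ii) If $\beta_1+\beta_2\le1$, then for every $\delta>0$ there are positive trigonometric polynomials $g,h$ that satisfy these two bounds and give at least three centers with $k=1$.*

The threshold comes from the integration theory of Young (1936). The proof is in Appendix C.

## 3 Asymptotic Theory

We now determine how many separated centers a fixed model can have. Write $\ell=T/(k+1)$ for the mean IET. We begin with an upper bound, proved in Appendix D.

**Theorem 3.1.** *Suppose that, for some $B\ge1$, the functions $g$ and $h$ are bounded by $B$, the function $h$ is $B$-Lipschitz, and $A(s,t)\ge(t-s)/B-B$ for all $0\le s\le t$. For each $\alpha\in(0,1)$, there is $C=C(B,\alpha)$ such that*
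$$N_k(T,\alpha)\le(C\ell)^k\qquad\text{for all }k\ge1,\ \ell\ge2B^2.$$

For the matching lower bound, let $g$ and $h$ be $2\pi$-periodic, and put
$$m(s)=\frac1{2\pi}\int_0^{2\pi}g(v+s)h(v)\,dv,\qquad \kappa=\frac{\max m}{\min m}.$$
The function $m$ is positive. Splitting the integral in Eqn. (2.1) into whole periods and a remainder gives
$$A(s,t)=(t-s)m(s)+O(1) \tag{3.1}$$
uniformly in $s\le t$. In particular, Theorem 3.1 applies whenever $h$ is Lipschitz. Taking Fourier coefficients shows that $\kappa>1$ exactly when $g$ and $h$ share a nonzero frequency.

**Theorem 3.2.** *Let $g,h$ be admissible and $2\pi$-periodic with $\kappa>1$, and let $\bar\alpha(\kappa)<\alpha<1$. There are $c_0,\ell_0>0$ such that*
$$N_k(T,\alpha)\ge(c_0\ell)^k\qquad\text{for all }k\ge1,\ \ell\ge\ell_0.$$
*If $h$ is also Lipschitz, then $\log N_k(T,\alpha)=k\log\ell+O(k)$, uniformly in $k$ and in all sufficiently large $\ell$.*

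*Proof.* Let $m$ attain its maximum $m_+$ at $\theta_+$ and its minimum $m_-$ at $\theta_-\in(\theta_+,\theta_++2\pi)$. Choose $q\in(1,\kappa)$ with $\bar\alpha(q)<\alpha$, and then choose $\mu\in(m_-,m_+/q)$. Let $\bar{\boldsymbol s}$ be the realization with IETs $(\mu\tau/m(0),\tau,\dots,\tau)$, where
$$\tau=\frac{T}{k+\mu/m(0)}\ge\frac\ell\kappa.$$

For small $\delta$, the cube $\|\boldsymbol s-\bar{\boldsymbol s}\|_\infty\le\delta\tau$ lies in the interior of $\mathbb S_k$. On this cube, Eqn. (3.1) gives
$$x_1/\tau=\mu+O(\delta+1/\tau),\qquad x_{i+1}/\tau=m(s_i)+O(\delta+1/\tau),$$
with constants independent of $k$. Fix $\delta$ small and $\ell_0$ large. Then $x_{i+1}\ge qx_1$ whenever $s_i\equiv\theta_+$ modulo $2\pi$, and $x_{i+1}<x_1$ whenever $s_i\equiv\theta_-$.

Each side of the cube contains at least $\delta\tau/\pi-2$ intervals of the form $[\theta_++2\pi n,\theta_++2\pi(n+1)]$. Consider any product of $k$ such intervals, one from each side. On its boundary, $D\le\bar\alpha(q)<\alpha$ by Proposition 2.1. Its interior contains a center, by Lemma 2.1 applied to $\prod_i[\theta_++2\pi n_i,\theta_-+2\pi n_i]$. Different products have disjoint interiors, so they give different components. This proves the lower bound, and Theorem 3.1 gives the last claim. ∎

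**Remark 3.1.** In model (2.2), $\kappa=3$ and $\bar\alpha(3)=1/(1+\log\frac43)<0.78$. This model therefore attains the order in Theorem 3.1 at every level in $[0.78,1)$. Moreover, the order in Theorem 3.1 cannot be improved at any level. For $g=h=(1+\cos)^d$, we have $m(\pi)\le1$ and $m(0)\to\infty$ as $d\to\infty$, so $\bar\alpha(\kappa)\to0$.

For model (2.2), we can count all the centers and say where they lie. With $y_{k+1}=1$, define the polytope
$$K_k=\big\{\boldsymbol y\in\mathbb R^k:\ \tfrac23y_1\le y_{i+1}-y_i\le2y_1,\ \ i=1,\dots,k\big\}.$$

**Theorem 3.3.** *In model (2.2), the set $\mathcal C_k(T)$ is finite for every $k$ and $T$. For fixed $k$ and $T\to\infty$, the measure*
$$(\pi/T)^k\sum_{\boldsymbol s\in\mathcal C_k(T)}\delta_{\boldsymbol s/T}$$
*converges weakly to Lebesgue measure on $K_k$. In particular,*
$$|\mathcal C_k(T)|\sim\frac{3\,(4T/\pi)^k}{\prod_{j=0}^k(2k+3+4j)}.$$

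The proof is in Appendix E. For $k=1$, there are about $4T/(15\pi)$ centers, spread evenly over $[T/3,\,3T/5]$. The location of the deepest realization is thus undetermined over more than a quarter of the window.

## 4 Application to the Median Spike Train

The overall depth of a realization with $j$ events is $w(j)^rD(\boldsymbol s)$, where $r>0$ and $w(j)$ is proportional to
$$D_1(j)=\min\{P(|S|\le j),\,P(|S|\ge j)\}.$$
Zhou and Wu (2023) define the median spike train by maximizing this quantity. Every cardinality has a realization with $D=1$. Hence the medians are exactly those realizations with $D=1$ whose cardinality maximizes $D_1$.

One might object that our theorems concern atypical cardinalities. However, multiplying the intensity by a constant leaves $D$ unchanged, and this freedom removes the objection.

**Proposition 4.1.** *For every IMI intensity $\lambda$, every $T$ and every $k\ge1$, there is $\sigma>0$ such that the set of medians of the process with intensity $\sigma\lambda$ is exactly $\mathcal C_k(T)$.*

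*Proof.* With $x_i$ computed from $\lambda$,
$$P_\sigma(|S|=j)=\sigma^j\int_{\mathbb S_j}e^{-\sigma\sum_i x_i}\prod_{i=1}^j g(s_i)h(u_i)\,d\boldsymbol s.$$
This probability is positive and continuous in $\sigma$. It tends to $0$ as $\sigma\to\infty$, because $\sum_i x_i$ has a positive minimum on $\mathbb S_j$. Also, $P_\sigma(|S|=0)\to1$ as $\sigma\to0$. Thus $P_\sigma(|S|<k)-P_\sigma(|S|>k)$ moves continuously from $1$ to $-1$. At a zero of this difference, both probabilities equal some $p<1/2$. Then $D_1(k)=1-p$, while $D_1(j)\le p$ for $j\ne k$. ∎

All our lower bounds are therefore lower bounds on the number of medians, for an overall firing rate that depends on $k$ and $T$.

Accurate estimation does not remove the problem. Suppose a sample depth satisfies $\sup|\hat D-D|\le\epsilon\le(1-\alpha)/2$. Then $\{\hat D\ge\alpha+\epsilon\}$ contains every center and is contained in $\{D\ge\alpha\}$, so it has at least $N_k(T,\alpha)$ components. On the other hand, Theorem 2.1 identifies the weakest constraint on a fitted recovery function that guarantees a unique center for every modulation, cardinality and window.

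## 5 Summary and Future Work

We have shown that the Poisson theory of the ILR depth extends to all modulations of a recovery function exactly when that function is nondecreasing. Outside this class, a suitable modulation gives exponentially many separated centers. For regular models on long windows, the largest possible count is $\exp\{k\log(T/k)+O(k)\}$, and a simple sinusoidal model attains it.

Several questions remain. We obtained an arbitrary base $M$ in Theorem 2.1 only when $h(0)>0$. Theorem 3.1 bounds separated centers, and does not bound the raw number of centers. Our multiplicity results for model (2.2) concern windows longer than the window $[0,2\pi]$ simulated by Zhou et al. (2022), and do not contradict that simulation. Finally, we have not estimated the probability carried by the separate components.

## Appendix A. Proof of existence and uniqueness in Proposition 2.2

**Surjectivity.** Identify $\mathbb S_k$ with $\Delta_k$ through $\boldsymbol u/T$. The lemma of Knaster et al. (1929) states that closed sets $C_1,\dots,C_{k+1}$ have a common point if, for every index set $I$, the face with vertices in $I$ is covered by $\bigcup_{i\in I}C_i$. Given $\boldsymbol p\in\Delta_k$, take $C_i=\{\Phi_i\ge p_i\}$. On the face indexed by $I$, we have $\sum_{i\in I}\Phi_i=1\ge\sum_{i\in I}p_i$, so the covering condition holds. At a common point, $\Phi=\boldsymbol p$. This argument also applies in case (b).

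**Injectivity.** Suppose $\Phi(\boldsymbol s)=\Phi(\boldsymbol s')=\boldsymbol p$, with total rescaled lengths $R\le R'$. We show by induction that $s_i\le s_i'$, with strict inequality if $R<R'$ and $p_i>0$. Assume $s_j\le s_j'$ for $j<i$.

In case (a),
$$A(s_{i-1},s_i')\ge A(s_{i-1}',s_i')=R'p_i\ge Rp_i=A(s_{i-1},s_i).$$
The claim follows because $A$ is strictly increasing in its second argument.

In case (b), put
$$\Lambda_{\boldsymbol s}(t)=\int_0^t\mu+\sum_{1\le j<i}\int_0^{(t-s_j)_+}\varphi.$$
This function is strictly increasing in $t$ and nonincreasing in each $s_j$. The claim follows from
$$\Lambda_{\boldsymbol s}(s_i')\ge\Lambda_{\boldsymbol s'}(s_i')=R'\sum_{j\le i}p_j\ge R\sum_{j\le i}p_j=\Lambda_{\boldsymbol s}(s_i).$$

At the last index with $p_i>0$, we have $s_i=s_i'=T$. Hence $R=R'$, and exchanging the two realizations gives $\boldsymbol s=\boldsymbol s'$.

By compactness, $\Phi$ is a homeomorphism, and P2 follows. Finally, let $\boldsymbol z$ be the centered vector of logarithms of $\Phi$. Then $\rho=(k+1)\log\{\sum_ie^{z_i}/(k+1)\}$ is convex in $\boldsymbol z$ with its minimum at $\boldsymbol z=0$. This gives P3. ∎

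## Appendix B. Proof of the exponential lower bound in Theorem 2.1

Since $h$ is continuous and is not nondecreasing, there are $0<a<b$ with $h(a)>h(b)$. Replace $b$ by the first point after $a$ at which $h$ equals the average of these two values. Then $h(a)>h(b)>0$ and $h\ge h(b)$ on $[a,b]$. Put
$$L=3b,\qquad w_1=\frac2{h(a)+h(b)}.$$
Thus $w_1h(a)=1+\gamma$ and $w_1h(b)=1-\gamma$ for some $\gamma>0$. Choose $z\in(a,b)$ with $w_1h(z)=1$.

**Step 1: reduction to an atomic modulation.** For a measure $\nu$, write $A_\nu(s,t)=\int_{(s,t]}h(v-s)\,\nu(dv)$. We will construct the following objects:

- closed intervals $I_i\subset[iL-b,iL+b]$ containing $iL$, for $i\ge1$;
- finitely many *marks* in each $I_i$, including its endpoints, in a pattern of period $2L$;
- a $2L$-periodic positive measure $\nu$ consisting of finitely many atoms per period, none of them at $0$ or at a mark.

For some $\delta\in(0,1/2)$, they will satisfy two conditions:

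- **(C1)** $|A_\nu(0,t)-1|<\delta$ for all $t\in I_1$.
- **(C2)** Successive marks $e$ of $I_i$ alternate between satisfying $A_\nu(e,t)<1-2\delta$ for all $t\in I_{i+1}$, and satisfying $A_\nu(e,t)>1+2\delta$ for all $t\in I_{i+1}$.

By monotonicity in $t$ and periodicity, these conditions amount to finitely many strict inequalities in which $t$ is a mark. Add $1/n$ to the $n$th Fejér mean of $\nu$. This gives positive trigonometric polynomials that converge weakly to $\nu$ on the circle. Each integrand in our inequalities is bounded, compactly supported and continuous $\nu$-almost everywhere. Hence (C1) and (C2) hold for the function $A$ of one such polynomial $g$. All the integrals are over intervals of length at most $2L$, so the conditions also survive small uniform perturbations of $g$ and $h$. This will give part (iii).

Now let $T=(k+1)L$, which belongs to $I_{k+1}$. For each $i\le k$, choose an interval $J_i$ between two successive marks of $I_i$. By (C1), (C2) and Lemma 2.1, the box $\prod_iJ_i$ has a center in its interior. On each face, the ratio of the larger to the smaller of $x_1$ and the corresponding $x_{i+1}$ is at least $q=(1+2\delta)/(1+\delta)$. Fix $\alpha\in(\bar\alpha(q),1)$. By Proposition 2.1, $N_k(T,\alpha)$ is at least the number of these boxes.

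**Step 2: the case $h(0)=0$.** Choose $a_0\in(0,a)$ with $w_1h(a_0)<1$. Place an atom of mass $w_1$ at each point $iL+z$, and give $I_i$ the marks
$$iL+z-b,\qquad iL+z-a,\qquad iL+z-a_0.$$
Between any of these marks and any $t\in I_{i+1}$, the only atom is the one at $iL+z$. The three values of $A_\nu$ are therefore $w_1h(b)<1$, $w_1h(a)>1$ and $w_1h(a_0)<1$. Also, $A_\nu(0,t)=w_1h(z)=1$ on $I_1$. Thus (C1) and (C2) hold for small $\delta$, and there are $2^k$ boxes.

**Step 3: the case $h(0)>0$.** Fix $M\ge2$ and an even integer $n\ge M^3$. By subdividing $[a,b]$, we find $[a',b']\subset[a,b]$ with $h(a')>h(b')$ and with $\epsilon=b'-a'$ as small as we wish. Put
$$d=\frac{h(a')-h(b')}n,\qquad w_0=\frac1{h(a')+d/2}.$$
By continuity, there are $0=e_0<e_1<\dots<e_n\le\epsilon$ with $h(b'-e_j)=h(b')+jd$.

Let $\nu_0$ have a main atom of mass $w_0$ at $b'$, which lies to the right of $e_n$. For each even $j\ge2$, give it also a small atom of mass $2dw_0/h(0)$ in $(e_{j-1},e_j)$. Define
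$$F(s)=\int_{(s,\infty)}h(v-s)\,\nu_0(dv).$$
There are $\lceil(n-j)/2\rceil$ small atoms to the right of $e_j$. If $h$ were replaced by $h(0)$ in their contributions, then $F(e_j)$ would equal $w_0h(a')=1-w_0d/2$ for even $j$, and $1+w_0d/2$ for odd $j$. The error in this replacement is at most
$$nw_0d\,\max_{[0,\epsilon]}\Big|\frac h{h(0)}-1\Big|,$$
which is less than $w_0d/2$ for small $\epsilon$. Hence $F(e_j)-1$ alternates in sign.

There is no atom in $[e_0,e_1]$, so $F$ is continuous there and equals $1$ at an interior point. Translate $\nu_0$ and the points $e_j$ so that this point becomes $0$.

For even $i$, place a copy of $\nu_0$ shifted by $iL$, and give $I_i$ the marks $iL+e_j$. For odd $i$, place an atom of mass $w_1$ at $iL+z$, and give $I_i$ the two marks $iL+z-b$ and $iL+z-a$. For odd $i$, the atom lies to the right of $I_i$. The properties of $F$ therefore give (C1), and (C2) for even $i$, once $\delta$ is small.

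For odd $i$ and $t\in I_{i+1}$, the atom at $iL+z$ contributes $1-\gamma$ and $1+\gamma$ at the two marks. The only other contributions come from the small atoms of the next copy of $\nu_0$. Since $w_0\le1/h(b)$, they total at most
$$\frac{h(a')-h(b')}{h(0)h(b)}\,\max_{[0,2L]}h.$$
This is less than $\gamma$ for small $\epsilon$, by uniform continuity. After fixing $\epsilon$ and then $\delta$, all the conditions hold.

The number of boxes is $n^{\lfloor k/2\rfloor}\ge M^k$ for $k\ge2$. ∎

## Appendix C. Proof of the Hölder threshold in Proposition 2.3

**(i)** For smooth $g$ and $h$, differentiating Eqn. (2.1) gives
$$
\begin{aligned}
-\partial_sA(s,t)&=g(s)h(0)+\int_s^tg(v)h'(v-s)\,dv\\
&=g(s)h(t-s)+\int_s^t\big(g(v)-g(s)\big)h'(v-s)\,dv.
\end{aligned}\tag{C.1}
$$
When $\beta_1+\beta_2>1$, the inequality of Young (1936) bounds the absolute value of the last integral by $C[g]_{\beta_1}[h]_{\beta_2}(t-s)^{\beta_1+\beta_2}$, where $C$ depends only on the exponents. Hence $-\partial_sA\ge(1-\delta)^2-C\delta^2>0$ for small $\delta$.

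For general $g$ and $h$, extend them continuously by constants outside $[0,1]$ and mollify. This does not increase the two norms, and monotonicity of $A$ passes to the uniform limit. Proposition 2.2(a) now applies.

**(ii)** We use the classical lacunary example for the failure of Young's inequality. With $\omega_j=4\pi2^j$, let
$$g(t)=1+\eta\sum_{j=1}^n\omega_j^{-\beta_1}\sin\omega_jt,\qquad h(t)=1+\eta\sum_{j=1}^n\omega_j^{-\beta_2}\cos\omega_jt.$$
For $0<\beta<1$, we have $\sum_j\omega_j^{-\beta}\min(2,\omega_jv)\le C_\beta v^\beta$. The two norms are therefore $O(\eta)$ uniformly in $n$. Fix $\eta$ so that both are below $\min(\delta,1/2)$.

The function $F(s)=A(0,s)-A(s,1)$ satisfies $F(0)<0<F(1)$, and $F(1/2)=0$ by periodicity. Eqn. (C.1) and orthogonality give
$$F'(1/2)=2h(0)+\int_0^{1/2}gh'=2h(0)-\frac{\eta^2}4\sum_{j=1}^n\omega_j^{1-\beta_1-\beta_2}.$$
This is negative for large $n$. Hence $F$ has a further zero on each side of $1/2$. ∎

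## Appendix D. Proof of the upper bound in Theorem 3.1

Let $\boldsymbol s$ be a center whose rescaled IETs all equal $c$. The assumptions give $u_i/B-B\le c\le B^2u_i$ for each $i$. Averaging over $i$ and using $\ell\ge2B^2$, we obtain
$$B\le\frac{\ell}{2B}\le c\le B^2\ell,\qquad\text{and hence}\qquad \frac1B\le u_i\le2Bc. \tag{D.1}$$

Choose $\eta\in(0,1/2]$ with $3\eta^2\le1/\alpha-1$, and put $\epsilon=\eta/(4B^3)$. If $\|\boldsymbol y-\boldsymbol s\|_\infty\le\epsilon$, then $\boldsymbol y$ lies in the interior of $\mathbb S_k$ by (D.1). Compare the integrals that define $x_i(\boldsymbol y)$ and $x_i(\boldsymbol s)$. Their domains differ by a set of length at most $2\epsilon$, and on the common part their integrands differ by at most $B^2\epsilon$. Thus
$$\Big|\frac{x_i(\boldsymbol y)}c-1\Big|\le\frac{B^2\epsilon(2+u_i)}c\le4B^3\epsilon=\eta. \tag{D.2}$$

Let $\boldsymbol s'$ be another center, with common value $c'$, and suppose that
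$$\|\boldsymbol s'-\boldsymbol s\|_\infty\le\epsilon,\qquad|c'-c|\le\frac{\eta\ell}{2B\sqrt k}. \tag{D.3}$$
Then $|c'/c-1|\le\eta/\sqrt k$. Join $\boldsymbol s$ to $\boldsymbol s'$ by moving the events one at a time, from the first to the last. While the $j$th event moves, $x_i=c'$ for $i<j$ and $x_i=c$ for $i>j+1$. The two remaining coordinates satisfy (D.2). By Proposition 2.1(ii), the whole path satisfies
$$\rho\le k\cdot\frac{\eta^2}k+2\eta^2\le\frac1\alpha-1.$$
The two centers therefore belong to the same component of $\{D\ge\alpha\}$.

Label each center by the nondecreasing sequence $(\lfloor s_i/\epsilon\rfloor)_{1\le i\le k}$ and by the integer $\lfloor2B\sqrt k\,c/(\eta\ell)\rfloor$. Centers with the same label satisfy (D.3). Counting labels and using $T/k\le2\ell$, we get
$$N_k(T,\alpha)\le\Big(1+\frac{2B^3\sqrt k}\eta\Big)\binom{\lfloor T/\epsilon\rfloor+k}k\le\Big(1+\frac{2B^3\sqrt k}\eta\Big)\Big(e+\frac{2e\ell}\epsilon\Big)^k\le(C\ell)^k.$$
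∎

## Appendix E. Proof of the exact count in Theorem 3.3

**Step 1: finiteness.** By Eqn. (2.3), $A$ is analytic on $\mathbb R^2$, and each $A(s,\cdot)$ is an increasing bijection of $\mathbb R$. For $c>0$, define continuous functions $t_i(c)$ by $t_0=0$ and $A(t_{i-1},t_i)=c$. The centers correspond bijectively to the solutions of $t_{k+1}(c)=T$. These solutions form a compact subset of $(0,\infty)$, because $t_{k+1}$ tends to $0$ as $c\to0$ and to $\infty$ as $c\to\infty$.

The intensity has zeros, so $t_{k+1}$ need not be analytic. We use the following substitute. Suppose the zero set of a real analytic function $f(v,y)$ is locally the graph of a continuous function $y=\phi(v)$ near $v=0$. Then $\phi(\xi^n)$ is analytic near $\xi=0$ for some *odd* $n$.

To see this, apply Puiseux's theorem (see Krantz and Parks, 2002). It gives an integer $n\ge1$ and a real analytic function $\tilde\phi$ with $\phi(\xi^n)=\tilde\phi(\xi)$ for small $\xi\ge0$. Take $n$ minimal. The identity $f(\xi^n,\tilde\phi(\xi))=0$ extends to negative $\xi$, so $\phi(\xi^n)=\tilde\phi(\xi)$ on both sides of $0$. If $n$ were even, then $\tilde\phi$ would be even, contradicting minimality.

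Apply this fact successively to the equations $A(t_{i-1},t_i)=c$. For each $c_*>0$, we obtain an odd $n$ such that $t_{k+1}(c_*+\xi^n)$ is analytic near $\xi=0$. If solutions of $t_{k+1}=T$ accumulate at $c_*$, it follows that $t_{k+1}=T$ in a two-sided neighborhood of $c_*$. The set of accumulation points is therefore both open and compact in $(0,\infty)$, so it is empty. Thus $\mathcal C_k(T)$ is finite.

**Step 2: a uniform bound per cell.** Tile $\mathbb R^k$ by the cells $\prod_i[\pi n_i-\pi/2,\pi n_i+\pi/2]$, where $n_i\in\mathbb Z$. In a cell, write $s_i=\pi n_i+\theta_i$. The conditions for a center are polynomial equations and inequalities in $\theta_i,\sin\theta_i,\cos\theta_i$ and in the quantities $\pi n_i$, $(-1)^{n_i}$, $T$, $\sin T$, $\cos T$. Treat the latter quantities as free real parameters.

Since $|\theta_i|\le\pi/2$, this is a definable family in the o-minimal structure $\mathbb R_{\mathrm{an}}$ of restricted analytic functions. The members of such a family have a uniformly bounded number of connected components (van den Dries and Miller, 1996). By Step 1, each cell therefore contains at most $b_k$ centers, where $b_k$ depends only on $k$.

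**Step 3: counting the cells.** At a center with common value $c$, Eqn. (2.3) gives $u_i/2-3\le c\le3u_i/2+3$. Some IET is at least $\ell$, so every IET is at least $\ell/3-4$. Points of $TK_k$ have all IETs at least $\ell/3$. For large $T$, every cell that contains a center or meets $TK_k$ is therefore contained in
$$\Omega_T=\{\boldsymbol s:u_i\ge\ell/4\text{ for all }i\}.$$

On $\Omega_T$, the equation $x_{i+1}=x_1$ is equivalent to
$$\sin s_i=G_i(\boldsymbol s),\qquad G_i(\boldsymbol s)=2-2\,\frac{u_1+E(0,s_1)-E(s_i,s_{i+1})}{u_{i+1}}. \tag{E.1}$$
The function $E$ and its derivatives are bounded. Hence, for fixed $k$ and uniformly on $\Omega_T$,
$$G_i=2-2u_1/u_{i+1}+O(1/T),\qquad\nabla G_i=O(1/T).$$
The inequalities $|2-2u_1/u_{i+1}|\le1$ define $TK_k$. Since $|G_i|\le1$ at a center and $\Omega_T/T$ is a fixed compact set, every center satisfies $\operatorname{dist}(\boldsymbol s/T,K_k)=o(1)$, uniformly.

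Fix a compact subset $K'$ of the interior of $K_k$. There is $\eta>0$ such that, for large $T$, we have $|G_i|\le1-\eta$ on every cell meeting $TK'$. On such a cell, Eqn. (E.1) becomes
$$s_i=\pi n_i+(-1)^{n_i}\arcsin G_i(\boldsymbol s),\qquad i=1,\dots,k.$$
The right side maps the cell into its interior and has Lipschitz constant $O(1/T)$. By the contraction principle, the cell contains exactly one center, and that center is interior.

All other centers lie in at most $\{\operatorname{vol}(K_k\setminus K')+o(1)\}(T/\pi)^k$ cells, and each of these cells holds at most $b_k$ centers. Letting $T\to\infty$ and then letting $K'$ exhaust the interior of $K_k$ proves the weak convergence.

**Step 4: the volume.** Let $Z_1,\dots,Z_{k+1}$ be independent standard exponential variables. Their normalized vector is uniform on $\Delta_k$, so
$$k!\operatorname{vol}(K_k)=P\big(\tfrac23Z_1\le Z_i\le2Z_1\text{ for all }i\ge2\big)=\int_0^\infty e^{-x}\big(e^{-2x/3}-e^{-2x}\big)^k\,dx.$$
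The substitution $v=e^{-4x/3}$ turns the last integral into
$$\frac34\int_0^1v^{(2k+3)/4-1}(1-v)^k\,dv=\frac{3\cdot4^k\,k!}{\prod_{j=0}^k(2k+3+4j)}.$$
Multiplying $\operatorname{vol}(K_k)$ by $(T/\pi)^k$ gives the stated count. ∎
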